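# A short proof of Iemoto's convergence theorem for injective inverse strongly monotone operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be a nonexpansive mapping with bounded range on a real Hilbert space, and let $A$ be injective and $\beta$-inverse strongly monotone on that range. Iemoto (Fixed Point Theory Appl. 2015:86) proved that if $u_n=(I-c_nA)Su_n$ with $c_n\in(0,2\beta)$ and $c_n\to0$, then $ASu_n$ converges strongly to $Av$, where $v$ is the unique solution of the variational inequality for $A$ over the fixed points of $S$. We derive this from one elementary inequality. The solution is produced by the convergence argument and need not be constructed in advance.

**MSC:** 47H05; 47H09; 47J25; 49J40

**Keywords:** variational inequality problem; inverse strongly monotone operator; nonexpansive mapping; hybrid steepest descent method; projected gradient method

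## 1 Introduction

Let $H$ be a real Hilbert space, $K$ a subset of $H$, and $A$ an $H$-valued operator defined at least on $K$. The variational inequality problem asks for

$$v\in K\quad\text{with}\quad\langle v-x,Av\rangle\le0\quad\text{for every }x\in K. \tag{1}$$

Its solution set is written $VI(K,A)$. When $K$ is the fixed point set of a nonexpansive mapping $S$, one can approach (1) through the implicit form of Yamada's *hybrid steepest descent method*,

$$u_n=(I-c_nA)Su_n. \tag{2}$$

**Theorem 1.1** ([1]) *Suppose that $S\colon H\to H$ is nonexpansive and has a fixed point, and that $A\colon H\to H$ is $L$-Lipschitz and $\eta$-strongly monotone. If $c_n\in(0,2\eta/L^2)$ and $c_n\to0$, then the solutions of (2) converge strongly to the only element of $VI(\operatorname{Fix}(S),A)$.*

For $S$ with bounded range, Iemoto weakened the hypothesis on $A$ as follows.

**Theorem 1.2** ([2, Theorem 4.3]) *Suppose that $C\subset H$ is bounded, that $S\colon H\to C$ is nonexpansive, and that $A\colon C\to H$ is injective and is $\beta$-inverse strongly monotone on the range of $S$. If $c_n\in(0,2\beta)$, $c_n\to0$ and $\{u_n\}$ is given by (2), then $VI(\operatorname{Fix}(S),A)$ has exactly one element $v$, and $ASu_n\to Av$ strongly.*

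This is the most substantial result of [2]. Its original proof, the simplest known to us, secures $v$ before studying $\{u_n\}$. That stage relies on an invariant ball, the Browder–Göhde–Kirk theorem, the closedness and convexity of $\operatorname{Fix}(S)$, and the reformulation of (1) as a fixed point problem for a contractive projected mapping. The proof then combines the demiclosedness principle with a contractivity estimate for $(I-c_nA)S$ to compare $u_n$ with $v$.

Our approach is to compare $Su_n$ with one of its own weak cluster points. This removes the first stage altogether, and it replaces the second by squaring $\|Su_n-Sx\|\le\|u_n-x\|$ once. Given (2), the convergence and the existence and uniqueness of $v$ follow with no fixed point theorem, projection, convexity or estimate for $I-c_nA$. The same inequality, together with Banach's contraction principle, shows that (2) can be solved. We also recover the remaining convergence results of [2], without the theorem of Edelstein [3] that is used there.

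The ingredients are classical, and our contribution is their arrangement. Lemma 3.1 below merges the usual Hilbert space proof of Browder's demiclosedness principle [4] with the test against fixed points that is standard for implicit schemes [5, 6]. The closest related results are those of Combettes and Hirstoaga [7] and Moudafi and Maingé [8], who identify limits of implicit curves as solutions of variational inequalities over fixed point sets. Testing a monotonicity inequality at the weak limit itself is familiar from Brezis's work on pseudomonotone operators [9]. Slavakis and Yamada [10] use this device for inverse strongly monotone gradients in a different algorithm.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The range of a mapping $S$ is $R(S)$, and its fixed point set is $\operatorname{Fix}(S)\subset R(S)$. For $D\subset H$ and $\beta>0$,

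- (i) $S\colon D\to H$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in D$;
- (ii) $A\colon D\to H$ is *$\beta$-inverse strongly monotone* if

$$\beta\|Ax-Ay\|^2\le\langle x-y,Ax-Ay\rangle\quad\text{for all }x,y\in D. \tag{3}$$

By the Cauchy–Schwarz inequality, (3) makes $A$ Lipschitz with constant $1/\beta$, so $A$ is bounded on bounded subsets of $D$. Expanding the square and applying (3) gives, for $a>0$ and $x,y\in D$,

$$\|(x-y)-a(Ax-Ay)\|^2\le\|x-y\|^2-a(2\beta-a)\|Ax-Ay\|^2. \tag{4}$$

We use three textbook facts [11]. The convergence in Theorem 1.2 needs only the first.

- (a) Every bounded sequence in $H$ has a weakly convergent subsequence.
- (b) A mapping $H\to H$ with Lipschitz constant less than $1$ has a fixed point.
- (c) The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. A point $v\in C$ equals $P_Cz$ exactly when $\langle v-x,v-z\rangle\le0$ for all $x\in C$.

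## 3 An inequality for nonexpansive mappings

The following lemma contains all that the convergence proof needs to know about $S$.

**Lemma 3.1** *Let $S\colon H\to H$ be nonexpansive, let $\{y_n\}$ and $\{w_n\}$ be bounded sequences in $H$, and let $0<c_n\to0$. If $y_n=S(y_n-c_nw_n)$ for all $n$ and $y_n\rightharpoonup v$, then $Sv=v$ and*

$$\limsup_{n}\,\langle y_n-x,w_n\rangle\le0\quad\text{for every }x\in\operatorname{Fix}(S). \tag{5}$$

*Proof* For every $x\in H$, nonexpansiveness gives

$$\|(y_n-x)+(x-Sx)\|=\|y_n-Sx\|\le\|(y_n-x)-c_nw_n\|.$$

Squaring and cancelling $\|y_n-x\|^2$, we obtain

$$\|x-Sx\|^2+2\langle y_n-x,x-Sx\rangle+2c_n\langle y_n-x,w_n\rangle\le c_n^2\|w_n\|^2.$$

For $x=v$, every term but the first tends to $0$, so $Sv=v$. For $x\in\operatorname{Fix}(S)$, the first two terms vanish, and division by $2c_n$ gives (5). □

## 4 Main results

We first prove Theorem 1.2, including the fact that its sequence is well defined.

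**Theorem 4.1** *Let $S\colon H\to H$ be nonexpansive with bounded range, and let $A\colon R(S)\to H$ be injective and $\beta$-inverse strongly monotone. Let $c_n\in(0,2\beta)$ with $c_n\to0$. Then (2) has exactly one solution $u_n$ for each $n$, the set $VI(\operatorname{Fix}(S),A)$ has exactly one element $v$, and $ASu_n\to Av$.*

*Proof* *Convergence.* Let $\{u_n\}$ satisfy (2), and put $y_n=Su_n$. Then $y_n=S(y_n-c_nAy_n)$, and both $\{y_n\}$ and $\{Ay_n\}$ are bounded.

Consider any weakly convergent subsequence $y_{n_j}\rightharpoonup v$; there is one by (a). Lemma 3.1 applies to it with $w_{n_j}=Ay_{n_j}$. Thus $v\in\operatorname{Fix}(S)\subset R(S)$, and (3) together with (5) at $x=v$ gives

$$\beta\limsup_j\|Ay_{n_j}-Av\|^2\le\limsup_j\,\langle y_{n_j}-v,Ay_{n_j}\rangle-\lim_j\,\langle y_{n_j}-v,Av\rangle\le0.$$

Hence $Ay_{n_j}\to Av$. Since also $y_{n_j}\rightharpoonup v$, inequality (5) now reads $\langle v-x,Av\rangle\le0$ for all $x\in\operatorname{Fix}(S)$. That is, $v\in VI(\operatorname{Fix}(S),A)$. Any element $z$ of this set satisfies

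$$\beta\|Av-Az\|^2\le\langle v-z,Av\rangle+\langle z-v,Az\rangle\le0,$$

so $z=v$ by injectivity. In particular, $v$ does not depend on the subsequence. By (a), every subsequence of $\{Ay_n\}$ therefore has a further subsequence tending to $Av$, and so $Ay_n\to Av$.

*Solvability of (2).* Fix $c\in(0,2\beta)$. The mapping $T=(I-cA)S$ has bounded range and is nonexpansive by (4). By (b), for each $k\ge1$ there is a point $z_k$ with $z_k=T(z_k-z_k/k)$. Lemma 3.1, applied to $T$ along a weakly convergent subsequence of $\{z_k\}$ with $w_k=z_k$, yields a fixed point of $T$. If $u$ and $u'$ are both fixed by $T$, then (4) at $Su,Su'$ gives

$$\|u-u'\|^2\le\|u-u'\|^2-c(2\beta-c)\|ASu-ASu'\|^2.$$

By injectivity $Su=Su'$, whence $u=Tu=Tu'=u'$. □

**Corollary 4.1** ([2, Corollary 4.3]) *If, in Theorem 4.1, $A^{-1}$ is continuous on $R(A)$, then $u_n\to v$.*

*Proof* We have $u_n=A^{-1}(ASu_n)-c_nASu_n\to v$. □

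For completeness we also treat the projected gradient method. The next statement collects Theorems 4.1 and 4.2 and Corollaries 4.1 and 4.2 of [2]. The descent estimate in part (i) is the standard one used there, and we claim no improvement on it. What we save is the separate uniqueness argument and the appeal to Edelstein's theorem.

**Theorem 4.2** *Let $C\subset H$ be nonempty, closed and convex, and let $A\colon C\to H$ be injective and $\beta$-inverse strongly monotone. Assume that $VI(C,A)\ne\emptyset$ or that $C$ is bounded. Given $a\in(0,2\beta)$ and $u_1\in C$, define $u_{n+1}=P_C(u_n-aAu_n)$. Then*

- (i) *$VI(C,A)$ has exactly one element $v$, and $Au_n\to Av$;*
- (ii) *$u_n\to v$ if $A^{-1}$ is continuous on $R(A)$, and in particular if $C$ is compact.*

*Proof* (i) If $C$ is bounded, Theorem 4.1 with $S=P_C$ shows that $VI(C,A)\ne\emptyset$. In either case, take any $v\in VI(C,A)$. By (c), $v=P_C(v-aAv)$, so (c) and (4) give

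$$a(2\beta-a)\|Au_n-Av\|^2\le\|u_n-v\|^2-\|u_{n+1}-v\|^2.$$

Summing over $n$ shows that $Au_n\to Av$. As limits are unique and $A$ is injective, there is only one such $v$.

(ii) Apply $A^{-1}$ to $Au_n\to Av$. If $C$ is compact, the continuous injection $A$ automatically has a continuous inverse. □

**Remark 4.1** The convergence part of the proof of Theorem 4.1 does not use $c_n<2\beta$, and it uses the boundedness of $R(S)$ only to bound $\{Su_n\}$. It therefore applies to any nonexpansive $S\colon H\to H$, with $A$ as in that theorem, whenever (2) holds with $0<c_n\to0$ and $\{Su_n\}$ bounded. It also shows that $Su_n\rightharpoonup v$, and hence $u_n\rightharpoonup v$, without any continuity of $A^{-1}$.

## References

1. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Butnariu, D, Censor, Y, Reich, S (eds.) Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504. North-Holland, Amsterdam (2001)
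2. Iemoto, S: Some results on approximate solutions of variational inequality problems for inverse strongly monotone operators. Fixed Point Theory Appl. **2015**, 86 (2015)
3. Edelstein, M: On fixed and periodic points under contractive mappings. J. Lond. Math. Soc. **37**, 74-79 (1962)
4. Browder, FE: Semicontractive and semiaccretive nonlinear mappings in Banach spaces. Bull. Am. Math. Soc. **74**, 660-665 (1968)
5. Browder, FE: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82-90 (1967)
6. Xu, HK: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279-291 (2004)
7. Combettes, PL, Hirstoaga, SA: Approximating curves for nonexpansive and monotone operators. J. Convex Anal. **13**, 633-646 (2006)
8. Moudafi, A, Maingé, P-E: Towards viscosity approximations of hierarchical fixed-point problems. Fixed Point Theory Appl. **2006**, 95453 (2006)
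9. Brezis, H: Équations et inéquations non linéaires dans les espaces vectoriels en dualité. Ann. Inst. Fourier **18**, 115-175 (1968)
10. Slavakis, K, Yamada, I: Fejér-monotone hybrid steepest descent method for affinely constrained and composite convex minimization tasks. arXiv:1608.02500 (2016)
11. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
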